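# LOWER BOUNDS FOR REGULARIZED TOTAL LEAST SQUARES WITH SEVERAL RIGHT HAND SIDES AND A PRESCRIBED REGULARIZATION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lampe and Voss [Electron. Trans. Numer. Anal., 31 (2008), pp. 12–24] solve the regularized total least squares problem with one right hand side by a sequence of eigenproblems. Under a singular value gap condition and with an active constraint, they show that their root equation cannot jump across zero if the regularization matrix is $L=I$. We study how far this extends to $d$ right hand sides, with $n$ unknowns each and Frobenius norms, under the same two assumptions. For $L=I$ the solution is unique, comes from a parameter dependent eigenproblem, and can be approximated in polynomial time. In contrast, for *every* $L$ such that $L^TL$ differs from all multiples of $I$ by a matrix of sufficiently large rank, any nonempty intersection of a sphere with $\binom{d-1}{2}$ quadrics occurs, up to an affine embedding, as the set of global solutions. For the first difference matrix, $d\ge5$ and $n\geq d^6$, the largest number of isolated solutions is $n^{\Theta(d^2)}$. For this matrix, and for certain diagonal matrices tending to $I$, the exponential time hypothesis implies that the best exponent in the time needed to approximate the optimal value has order exactly $d^2$.

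**Key words.** Total least squares, regularization, multiple right hand sides, eigenvalue problem, lower bound.

**AMS subject classifications.** 15A18, 65F20, 65F22, 68Q17.

## 1. Introduction.

When one inexact linear model is fitted to several observation vectors, one obtains a system

$$AX\approx B,\qquad A\in\mathbb R^{m\times n},\ B\in\mathbb R^{m\times d},\ m\ge n+d.$$

Given a matrix $L$ with $n$ columns and $\delta>0$, the regularized total least squares (RTLS) problem is

$$\|[\Delta A,\Delta B]\|_F^2=\min!\quad\text{subject to }(A+\Delta A)X=B+\Delta B,\ \ \|LX\|_F\le\delta. \tag{1.1}$$

All columns share the correction $\Delta A$, so the problem does not split. Without the norm constraint it is the total least squares (TLS) problem.

Let $M:=[A,B]^T[A,B]$, and number eigenvalues in increasing order. The TLS problem has a unique solution $X_{TLS}$ if $\sigma_{n+1}([A,B])<\sigma_{\min}(A)$ (see [16]), that is, if

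$$\gamma:=\lambda_1(A^TA)-\lambda_d(M)>0. \tag{1.2}$$

In that case regularization has an effect precisely if

$$\delta<\|LX_{TLS}\|_F. \tag{1.3}$$

The case $d=1$ is well understood. Its first order conditions are due to Golub, Hansen and O'Leary [5]. Sima, Van Huffel and Golub [15] solve it through quadratic eigenproblems, and Renaut and Guo [12] through linear ones. Efficient methods with global guarantees are given in [1, 2].

Lampe and Voss [10] corrected and accelerated the method of [12]. They look for a root of a monotone function $g(\theta)$, defined by the lowest eigenspace of $M+\theta\operatorname{diag}(L^TL,-\delta^2)$. Their Theorem 2.6 says that $g$ does not jump across zero if $L=I$ and (1.2), (1.3) hold. For other $L$ it may do so, and their Example 2.8 has two solutions. These are still recovered from one eigenspace. So for $d=1$ a general $L$ causes little additional difficulty, and the experiments in [10] use a discrete first derivative.

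Here we show that for several right hand sides the hypothesis $L=I$ becomes decisive. We measure the departure from it by

$$r(L):=\min_{c\in\mathbb R}\operatorname{rank}(L^TL-cI),$$

which equals $n-1$ for the first difference matrix. For problems satisfying (1.2) and (1.3) we prove the following.

* If $L=I$, the eigenvalue characterization extends to every $d$. The solution is unique and can be approximated in time polynomial in the input length and the number of digits (Theorem 2.2).
* If $d\ge3$ and $r(L)\ge2d(\ell+2)$, any nonempty intersection of the unit sphere of $\mathbb R^\ell$ with $\binom{d-1}2$ quadrics is affinely equivalent to the solution set for suitable $A,B,\delta$ (Theorem 3.1). If $d\geq5$ and $r(L)\ge2d^3$, there can be $2\lfloor r(L)/(2d^3)\rfloor^{\lfloor d(d-3)/8\rfloor}$ isolated global solutions (Theorem 4.3). These statements are unconditional.
* For input length $N$, the optimal value can be found to accuracy $\varepsilon$ in time $(n+d)^{O(d^2)}(N+\log(1/\varepsilon))^{O(1)}$. Under the exponential time hypothesis it cannot be found in time $f(d)(N/\varepsilon)^{o(d^2)}$ for any computable $f$. This holds for every efficiently computable family of regularization matrices whose singular values are spread out in the sense of (4.2), including the first difference matrices (Theorem 4.4).

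The upper bound is an application of the work of Grigoriev and Pasechnik [6]. Our main contribution is the construction which matches the order of its exponent while $L$ is prescribed.

Regularization by truncated TLS for several right hand sides is analyzed in [8]. The closest hardness results known to us concern other problems with orthogonality constraints. Lai, Lim and Ye [9] treat general quadratic objectives on the Grassmannian, and Shu [14] proves that the unbalanced Procrustes problem is NP-hard. NP-hardness alone would leave open a running time $f(d)n^3$, which would be satisfactory for a few right hand sides. Theorem 4.4 excludes this, and even an exponent proportional to $d$.

Section 2 treats $L=I$. Section 3 contains the construction for a prescribed $L$, and Section 4 derives the bounds on the number of solutions and on the running time. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. Running times count bit operations on rational data.

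## 2. Regularized Total Least Squares in the standard case.

For $X\in\mathbb R^{n\times d}$ put

$$Y=\begin{bmatrix}X\\-I\end{bmatrix},\qquad R=Y^TY=I+X^TX,\qquad P(X)=YR^{-1}Y^T.$$

Then $P(X)$ is the orthogonal projector onto the range of $Y$. Its last block column consists of $P_{12}=-XR^{-1}$ and $P_{22}=R^{-1}$. The smallest correction with $[A+\Delta A,B+\Delta B]Y=0$ is $-[A,B]P(X)$. Hence, for any $L$, problem (1.1) is equivalent to

$$\phi(X):=\operatorname{tr}MP(X)=\|(AX-B)R^{-1/2}\|_F^2=\min!\quad\text{subject to }\|LX\|_F\le\delta. \tag{2.1}$$

Adding $\mu I$ to $M$ adds the constant $\mu d$ to $\phi$ and does not change $\gamma$.

We use a known quantitative form of Ky Fan's minimum principle; cf. [11, 17].

**LEMMA 2.1.** *Let $W$ be symmetric with $\lambda_{d+1}(W)-\lambda_d(W)\ge\gamma>0$, and let $\hat P$ be the spectral projector for its $d$ smallest eigenvalues. If $0\preceq P\preceq I$ and $\operatorname{tr}P=d$, then*

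$$\operatorname{tr}W(P-\hat P)\ge\tfrac\gamma2\|P-\hat P\|_F^2 .$$

*Proof.* Let $a=\operatorname{tr}(I-P)\hat P=\operatorname{tr}P(I-\hat P)$. In an eigenbasis of $W$ one sees that the left side is at least $a\lambda_{d+1}(W)-a\lambda_d(W)$. Moreover, $\|P-\hat P\|_F^2\le2d-2\operatorname{tr}P\hat P=2a$. ☐

We now replace the scalar parameter of [10, 12] by a symmetric $d\times d$ matrix. Varying the corner of a bordered matrix is familiar, in the scalar case, from trust region methods [13].

**THEOREM 2.2.** *Let $L=I$, and assume (1.2) and (1.3). Put $\tau=d+\delta^2$ and $M(\Theta)=M-\operatorname{diag}(0,\Theta)$. Then the following statements hold:*

*(i) for every $\Theta\succeq0$ we have $\lambda_{d+1}(M(\Theta))-\lambda_d(M(\Theta))\ge\gamma$, and the invariant subspace for the $d$ smallest eigenvalues is the range of a matrix $[X_\Theta^T,-I]^T$;*

*(ii) the function*

$$g(\Theta):=\frac{\operatorname{tr}\Theta^{1/2}}{\tau}\,\Theta^{-1/2}-(I+X_\Theta^TX_\Theta)^{-1}$$

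*has a positive definite root;*

*(iii) if $\hat\Theta$ is such a root, then $X_{\hat\Theta}$ is the unique solution of (2.1);*

*(iv) for rational data of length $N$, this solution can be computed up to an error $\varepsilon$ in time polynomial in $N$ and $\log(1/\varepsilon)$.*

*Proof.* (i): Monotonicity and interlacing of eigenvalues give

$$\lambda_d(M(\Theta))\le\lambda_d(M)<\lambda_1(A^TA)\le\lambda_{d+1}(M(\Theta)).$$

A nonzero vector whose last $d$ components vanish has Rayleigh quotient at least $\lambda_1(A^TA)$. It therefore lies outside the invariant subspace, which consequently has a basis of the stated form.

(ii): On the cone $\Theta\succeq0$ consider the continuous function

$$h(\Theta)=\sum_{j=1}^d\lambda_j(M(\Theta))+\frac{(\operatorname{tr}\Theta^{1/2})^2}{\tau}.$$

Since $h(\Theta)\le\|B\|_F^2-(1-d/\tau)\operatorname{tr}\Theta$, it attains its maximum. By (i), the eigenvalue sum is differentiable with gradient $-(I+X_\Theta^TX_\Theta)^{-1}$.

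Let $R_0=I+X_{TLS}^TX_{TLS}$. The right derivative of $t\mapsto h(tR_0^2)$ at zero is $(\operatorname{tr}R_0)^2/\tau-\operatorname{tr}R_0$, which is positive by (1.3). So $0$ is not a maximizer. If $\Theta\ne0$ is singular, then for small $t>0$

$$h(\Theta+tI)-h(\Theta)\ge\frac{2\sqrt t}{\tau}\operatorname{tr}\Theta^{1/2}-dt>0 .$$

Thus every maximizer is positive definite, and there $g=\nabla h$ vanishes.

(iii): For feasible $X$, the projector $P(X)$ belongs to the compact convex set

$$\mathcal C=\{P:\ 0\preceq P\preceq I,\ \operatorname{tr}P=d,\ P_{22}\succ0,\ \operatorname{tr}P_{22}^{-1}\le\tau\}.$$

For $P\in\mathcal C$ the Cauchy–Schwarz inequality yields

$$(\operatorname{tr}\hat\Theta^{1/2})^2\le\operatorname{tr}(\hat\Theta P_{22})\operatorname{tr}P_{22}^{-1}\le\tau\operatorname{tr}(\hat\Theta P_{22}).$$

Because $g(\hat\Theta)=0$, both inequalities are equalities for $\hat P=P(X_{\hat\Theta})$, and $\|X_{\hat\Theta}\|_F=\delta$. Lemma 2.1 now gives, for all $P\in\mathcal C$,

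$$\operatorname{tr}M(P-\hat P)=\operatorname{tr}M(\hat\Theta)(P-\hat P)+\operatorname{tr}\hat\Theta(P_{22}-\hat P_{22})\ge\tfrac\gamma2\|P-\hat P\|_F^2. \tag{2.2}$$

Since $P(X)$ determines $X$, the assertion follows.

(iv): Membership in $\mathcal C$ can be tested in polynomial time. Let $t=\frac12\min\{\delta^2/\tau,1/d\}$. Within the hyperplane $\operatorname{tr}P=d$, the set $\mathcal C$ contains a ball of radius $2^{-N^{O(1)}}$ about $\operatorname{diag}((td/n)I,(1-t)I)$. The ellipsoid method [7, Chapter 4] therefore finds $P\in\mathcal C$ with $\operatorname{tr}M(P-\hat P)\le\eta$ in time polynomial in $N$ and $\log(1/\eta)$.

On $\mathcal C$ we have $P_{22}\succeq I/\tau$, so the map $P\mapsto-P_{12}P_{22}^{-1}$ has Lipschitz constant at most $\tau+\tau^2$. By (2.2), its value at $P$ is within $(\tau+\tau^2)\sqrt{2\eta/\gamma}$ of the solution. Finally, $\gamma\ge2^{-N^{O(1)}}$ by root separation for the product of the characteristic polynomials of $M$ and $A^TA$. ☐

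For $d=1$ and $\Theta=\tau\theta$ we have $M(\Theta)+\theta I=M+\theta\operatorname{diag}(I,-\delta^2)$, and $\tau g(\Theta)$ is the function studied in [10].

**REMARK 2.3.** Uniqueness under (1.2) and (1.3) fails whenever $r(L)>0$, already for $d=1$. To see this we adapt [10, Example 2.8]. After an orthogonal transformation, $L^TL=\operatorname{diag}(h_1,\dots,h_n)$ with $h_1>h_2$. Let $\delta^2=h_1+h_2$ and $0<a<h_1-h_2$, and put

$$y^TWy=a(y_1+y_{n+1})^2+\sum_{i=3}^n(h_i+1)y_i^2,\qquad M=W-\operatorname{diag}(L^TL,-\delta^2)+\mu I,$$

with $\mu$ so large that $M\succ0$. The leading $n\times n$ block of $M$ is diagonal. Its smallest entry is the first one, and $M_{1,n+1}\ne0$, so (1.2) holds. Every feasible $x$ has $\phi(x)\ge\mu$, with equality at $(1,\pm1,0,\dots,0)^T$. Condition (1.3) holds as well, since otherwise the TLS solution would be the only minimizer.

## 3. General regularization matrices.

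Let $d\ge3$ and $\ell\ge1$. For $z\in\mathbb R^\ell$ write $\hat z=(z^T,1)^T$, and consider $\binom{d-1}2$ quadratic polynomials

$$q_{ij}(z)=\hat z^TQ_{ij}\hat z,\qquad Q_{ij}=Q_{ij}^T,\quad\|Q_{ij}\|\le1,\quad2\le i<j\le d.$$

Some of them may be zero. Define

$$\operatorname{res}(z)=\max\Big\{\big|\|z\|^2-1\big|,\ \max_{i,j}|q_{ij}(z)|\Big\},\qquad\mathcal Z=\{z:\operatorname{res}(z)=0\}.$$

Scaling $L$ and $\delta$ together does not change (2.1), so we assume $\|L\|\le1$. Our only other requirement on $L$ is that $s:=d(\ell+2)\le n$ and

$$\omega:=\lambda_{n+1-s}(L^TL)-\lambda_s(L^TL)>0. \tag{3.1}$$

This holds if $r(L)\ge2s$. Indeed, then $n>2s$, and $\omega=0$ would produce an eigenvalue of multiplicity at least $n-2s+2$.

The letter $\Pi$ denotes a bound of the form $(n/\omega)^{O(1)}$ with an absolute constant in the exponent. In proofs this constant may increase from line to line.

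**THEOREM 3.1.** *Let $\|L\|\le1$ and assume (3.1). For any polynomials $q_{ij}$ as above there are $A$, $B$, $\delta>0$, a number $\phi_0$, and an injective affine map $\Xi:\mathbb R^\ell\to\mathbb R^{n\times d}$ with the following properties:*

*(i) $I\preceq M\preceq\Pi I$ and $\delta\le\Pi$;*

*(ii) $\gamma\ge1/\Pi$, and $\phi(X)\ge\phi(X_{TLS})+1$ whenever $\|LX\|_F^2\le\delta^2+1/\Pi$; in particular, (1.2) and (1.3) hold;*

*(iii) the minimum in (2.1) is attained and is at least $\phi_0$, and the set of feasible $X$ with $\phi(X)=\phi_0$ is $\Xi(\mathcal Z)$;*

*(iv) if $0\le\varepsilon\le1$ and some $X$ satisfies $\|LX\|_F^2\le\delta^2+\varepsilon$ and $\phi(X)\le\phi_0+\varepsilon$, then $\operatorname{res}(z)\le\Pi\varepsilon^{1/4}$ for some $z$.*

The idea is to confine the $j$th column of $X$ to the $j$th eigenspace of a nonnormal matrix $K$ and to force the columns to be orthogonal. The angles between the eigenspaces are at our disposal, so each pair of columns carries one quadratic equation. This is the source of the exponent $d^2$.

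### 3.1. Matrix equations.

Put $Q_{1j}=\operatorname{diag}(I_\ell,-1)$ for $j\ge2$, and let $Q_{ji}=Q_{ij}$ and $Q_{jj}=0$. The block matrix

$$\Gamma=I+\frac1{2d}\,[Q_{ij}]_{i,j=1}^d$$

has order $p=d(\ell+1)$, and its spectrum lies in $[\frac12,\frac32]$. Let $\Gamma=J^TJ$ be its Cholesky factorization, and split $J=[J_1,\dots,J_d]$ into blocks of $\ell+1$ columns. With $t_j=2j^2$ define

$$S=\operatorname{diag}(t_1,\dots,t_d),\quad T=I+S,\quad\Lambda=\operatorname{diag}(t_1^{-1}I_{\ell+1},\dots,t_d^{-1}I_{\ell+1}),\quad K=J\Lambda J^{-1}.$$

Let $C\in\mathbb R^{d\times p}$ be the matrix whose $j$th row is $1/j$ times row $j(\ell+1)$ of $J^{-1}$. From $\|J\|^2\le\frac32$ and $\|J^{-1}\|^2\le2$ we get

$$\|K\|\le1,\qquad\|K^{-1}\|\le4d^2,\qquad\|C\|^2\le2.$$

Finally, let $\Xi_1(z)=[J_1\hat z,\,2J_2\hat z,\,\dots,\,dJ_d\hat z]$. This map is affine and injective.

**LEMMA 3.2.** *For $X_1\in\mathbb R^{p\times d}$ let $\eta$ be the largest of the Frobenius norms of*

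$$X_1^TX_1-S,\qquad X_1-KX_1S,\qquad CX_1-I. \tag{3.2}$$

*Then $\eta=0$ if and only if $X_1\in\Xi_1(\mathcal Z)$. In general there is a $z$ with $\operatorname{res}(z)\le d^{O(1)}\sqrt\eta$.*

*Proof.* We have $J_j^TJ_j=I$, $J_i^TJ_j=Q_{ij}/(2d)$ for $i\ne j$, and $t_jKJ_j=J_j$. Together with the definition of $C$, this shows that the matrices (3.2) vanish on $\Xi_1(\mathcal Z)$.

If $\eta>1$, any unit vector $z$ satisfies the last assertion. Let $\eta\le1$. Then the columns $x_j$ of $X_1$ have norm $O(d)$. Split $J^{-1}x_j/j$ into blocks $w_{1j},\dots,w_{dj}\in\mathbb R^{\ell+1}$.

The $i$th block of $J^{-1}(x_j-t_jKx_j)/j$ is $(1-t_j/t_i)w_{ij}$, and $|1-t_j/t_i|\ge d^{-2}$ for $i\neq j$. Hence $\|w_{ij}\|\le\sqrt2d^2\eta$ for $i\ne j$. The last entry of $w_{jj}$ is $(CX_1)_{jj}$, which is within $\eta$ of $1$. If $z_j$ consists of the first $\ell$ entries of $w_{jj}$, it follows that

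$$\|x_j-jJ_j\hat z_j\|\le d^{O(1)}\eta.$$

Inserting this into $X_1^TX_1-S$ gives

$$\big|\|z_j\|^2-1\big|\le d^{O(1)}\eta,\qquad|\hat z_i^TQ_{ij}\hat z_j|\le d^{O(1)}\eta\quad(i<j).$$

For $i=1$ the second expression is $|z_1^Tz_j-1|$. Therefore $\|z_j-z_1\|^2\le d^{O(1)}\eta$, and $\operatorname{res}(z_1)\le d^{O(1)}\sqrt\eta$. If $\eta=0$, these estimates say that $z_1\in\mathcal Z$ and $X_1=\Xi_1(z_1)$. ☐

### 3.2. Choice of the data.

We first locate $K^TK$ inside the given regularization matrix. Put

$$\theta=\frac{10}{\omega},\qquad c=\frac\theta2\big(\lambda_s(L^TL)+\lambda_{n+1-s}(L^TL)\big),\qquad H=\theta L^TL-cI.$$

Then $\theta\ge10$, $5\le c\le\theta$ and $\|H\|\le\theta$. The matrix $H$ has at least $s$ eigenvalues $\ge5$ and at least $s$ eigenvalues $\le-5$.

The matrix $H_0=\operatorname{diag}(K^TK,4I_d)$ has order $p+d=s$ and eigenvalues in $[0,4]$. It is a compression of $H$, by the following elementary case of the theorem of Fan and Pall [4]. From an orthonormal eigenbasis of $H$, form $s$ disjoint pairs, each with one eigenvalue $\ge5$ and one $\le-5$. In the plane of the $i$th pair choose a unit vector with Rayleigh quotient $\lambda_i(H_0)$. These vectors are orthonormal and $H$-orthogonal, so the compression of $H$ to their span is orthogonally similar to $H_0$.

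An orthogonal change of coordinates in $\mathbb R^n$, applied to $X$, $A$ and $L$, preserves (2.1). We may thus assume that

$$H=\begin{bmatrix}K^TK&0&H_{31}^T\\0&4I&H_{32}^T\\H_{31}&H_{32}&H_{33}\end{bmatrix}.$$

The block sizes are $p$, $d$ and $n-s$. Vectors in $\mathbb R^n$ and the rows of $X$ are partitioned in the same way from now on. We put $\Xi(z)=[\Xi_1(z)^T,0,0]^T$.

Define, in this order,

$$\delta^2=\frac{\operatorname{tr}S^{-1}+c\operatorname{tr}S}{\theta},\qquad\beta=6d+c\operatorname{tr}T^2,\qquad t_*=\theta(\delta^2+1),$$

$$\alpha=4\theta(\beta+d)+100\,d^4\theta^2(1+t_*)^3 .$$

All of these numbers are at most $\Pi$. Let

$$G=\begin{bmatrix}5I-(I+K)^T(I+K)&0&G_{31}^T\\0&0&0\\G_{31}&0&\alpha I\end{bmatrix},\qquad G_{31}=-H_{31}(I+K^{-1}),$$

and let $G'$ be $G$ without its second block row and column. The leading block of $G$ is $\succeq I$, and $4\|G_{31}\|^2\le100d^4\theta^2\le\alpha$. Hence

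$$G'\succeq\tfrac12\operatorname{diag}(I,\alpha I)\succeq\tfrac12I. \tag{3.3}$$

With $C'=[C,0]$ put

$$D=(I+C'G'^{-1}C'^T)^{-1},\qquad\tilde D=\operatorname{diag}(0,D,0).$$

Then $\frac15I\preceq D\preceq I$. Completing the square gives, for $w\in\mathbb R^d$,

$$\min_{x'}\big(x'^TG'x'+\|C'x'+w\|^2\big)=w^TDw. \tag{3.4}$$

The minimizer depends linearly on $w$, and by (3.3) its norm is at most $\sqrt2\|w\|$.

Let $M_0$ be the symmetric matrix of order $n+d$ whose quadratic form at $(x,y)\in\mathbb R^n\times\mathbb R^d$ is

$$x^T(G-\tilde D)x+\|Cx_1+x_2+y\|^2+y^T(5I+cT^2)y. \tag{3.5}$$

Then $-I\preceq M_0\preceq\Pi I$. We take $M=M_0+2I$ and let $[A,B]$ be its Cholesky factor. Thus $\phi=\psi+2d$, where $\psi(X):=\operatorname{tr}M_0P(X)$. Finally, put

$$\psi_0=4d+c\operatorname{tr}T-\operatorname{tr}S^{-1},\qquad\phi_0=\psi_0+2d .$$

Note that $\psi_0\ge2$ and $\psi(0)=\beta\ge\psi_0+1$.

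### 3.3. The global minimizers.

The next lemma expresses the Lagrangian of (2.1) through the quadratic matrix polynomial

$$W(t)=I+t(G-\tilde D+H-4I)+t^2H.$$

**LEMMA 3.3.** *Let $X=\sum_{j=1}^d\sigma_ju^{(j)}v^{(j)T}$ be a singular value decomposition. Then*

$$\begin{aligned}\psi(X)-\psi_0+\theta(\|LX\|_F^2-\delta^2)={}&\sum_{j=1}^d\frac{u^{(j)T}W(\sigma_j^2)u^{(j)}}{1+\sigma_j^2}\\&+\|(CX_1+X_2-I)R^{-1/2}\|_F^2+c\,\|(R-T)R^{-1/2}\|_F^2 .\end{aligned} \tag{3.6}$$

*Moreover, for $0\le t\le t_*$ and all $u\in\mathbb R^n$,*

$$u^TW(t)u\ge\tfrac12\big(\|(I-tK)u_1\|^2+\|u_2\|^2+\|u_3\|^2\big). \tag{3.7}$$

*Proof.* From (3.5) and the definition of $H$,

$$\psi(X)=\operatorname{tr}\big(X^T(G-\tilde D)XR^{-1}\big)+\|(CX_1+X_2-I)R^{-1/2}\|_F^2+5\operatorname{tr}R^{-1}+c\operatorname{tr}T^2R^{-1}, \tag{3.8}$$

$$\theta\|LX\|_F^2=\operatorname{tr}X^THX+c(\operatorname{tr}R-d).$$

Add these equations. The three trace terms without the factor $c$ are sums over the singular triples. With $t=\sigma_j^2$ and $u=u^{(j)}$, the $j$th triple contributes

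$$\frac{t}{1+t}u^T(G-\tilde D)u+\frac5{1+t}+t\,u^THu=4+\frac{u^TW(t)u}{1+t}.$$

For the terms with the factor $c$ we use

$$\operatorname{tr}T^2R^{-1}+\operatorname{tr}R=\|(R-T)R^{-1/2}\|_F^2+2\operatorname{tr}T.$$

The constants add up to $4d+c(2\operatorname{tr}T-d)=\psi_0+\theta\delta^2$. This proves (3.6).

Next let $v=(I-tK)u_1$. Multiplying out the blocks of $W(t)$ gives

$$\begin{aligned}u^TW(t)u={}&\|v\|^2+u_2^T\big((1+4t^2)I-tD\big)u_2+u_3^T\big((1+t(\alpha-4))I+t(1+t)H_{33}\big)u_3\\&-2t\,u_3^TH_{31}K^{-1}v+2t(1+t)\,u_3^TH_{32}u_2 .\end{aligned} \tag{3.9}$$

The second term is at least $\frac{15}{16}\|u_2\|^2$. The two mixed terms are bounded in modulus by

$$\tfrac12\|v\|^2+32d^4\theta^2t^2\|u_3\|^2\qquad\text{and}\qquad\tfrac14\|u_2\|^2+4\theta^2t^2(1+t)^2\|u_3\|^2,$$

respectively. For $0\le t\le t_*$ our choice of $\alpha$ ensures

$$\alpha\ge4+(1+t)\theta+32d^4\theta^2t+4\theta^2t(1+t)^2,$$

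and (3.7) follows. ☐

If $L$ has a null space, the feasible set is unbounded, so the restriction $t\le t_*$ needs a justification. Call $X$ *admissible* if $\|LX\|_F^2\le\delta^2+1$ and $\psi(X)\le\beta$.

**LEMMA 3.4.** *Every admissible $X$ satisfies $\|X\|^2\le t_*$.*

*Proof.* We may assume $\sigma:=\|X\|\ge1$. Let $Xv=\sigma u$ with unit singular vectors $u,v$. By (3.8), (3.3) and $\|XR^{-1/2}\|_F^2\le d$,

$$\beta\ge\psi(X)\ge\frac\alpha2\|X_3R^{-1/2}\|_F^2-d\ge\frac\alpha2\,\frac{\sigma^2}{1+\sigma^2}\|u_3\|^2-d\ge\frac\alpha4\|u_3\|^2-d .$$

Hence $\|u_3\|^2\le1/\theta\le\frac1{10}$. The vector $u'=(u_1^T,u_2^T,0)^T$ satisfies

$$\theta\|Lu'\|^2=u'^THu'+c\|u'\|^2\ge5\cdot\tfrac9{10}>4.$$

Consequently $\sqrt\theta\|Lu\|\ge2-\sqrt\theta\|u_3\|\ge1$, and

$$\sigma^2\le\theta\sigma^2\|Lu\|^2\le\theta\|LX\|_F^2\le t_*.\qquad☐$$

*Proof of Theorem 3.1.* (i): This was noted in Section 3.2.

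(ii): Minimize (3.5) over $x_1$ and $x_3$. By (3.4) the result is

$$2y^TDx_2+y^TEy,\qquad E:=D+5I+cT^2 .$$

It vanishes for $y=0$, so the leading $n\times n$ block of $M_0$ is positive semidefinite.

Now let $y$ be arbitrary, take $x_2=-D^{-1}Ey$, and take the minimizing $x_1,x_3$. These vectors $(x,y)$ form a $d$-dimensional subspace. On it $\|x\|\le\Pi\|y\|$, and the form equals $-y^TEy\le-5\|y\|^2$. Hence $\lambda_d(M_0)\le-1/\Pi$. This proves $\gamma\ge1/\Pi$, and also

$$\psi(X_{TLS})=\sum_{j=1}^d\lambda_j(M_0)<0.$$

By Lemmas 3.3 and 3.4, the right side of (3.6) is nonnegative for admissible $X$. Suppose $\|LX\|_F^2\le\delta^2+1/\theta$. Either $\psi(X)>\beta$, or $X$ is admissible and $\psi(X)\ge\psi_0-1$. In both cases $\psi(X)\ge1$, which completes (ii).

(iv): Such an $X$ is admissible. So every summand on the right of (3.6) is nonnegative and at most $(1+\theta)\varepsilon$. Observe that

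$$X_1-KX_1X^TX=\sum_j\sigma_j(I-\sigma_j^2K)u_1^{(j)}v^{(j)T},\qquad X_i=\sum_j\sigma_ju_i^{(j)}v^{(j)T},$$

and that $R-T=X^TX-S$. From (3.7) and $\|R\|\le1+t_*$ we conclude that the matrices

$$X_2,\quad X_3,\quad X_1-KX_1X^TX,\quad CX_1+X_2-I,\quad X^TX-S \tag{3.10}$$

have Frobenius norm at most $\Pi\sqrt\varepsilon$. The same then holds for the matrices (3.2), and Lemma 3.2 gives the assertion.

(iii): The matrices that are both feasible and admissible form a compact set containing $0$. All other feasible matrices have $\psi>\beta=\psi(0)$. Hence the minimum is attained, and by (3.6) the minimum of $\psi$ is at least $\psi_0$.

If a feasible $X$ has $\psi(X)=\psi_0$, then the matrices (3.10) vanish, and $X\in\Xi(\mathcal Z)$ by Lemma 3.2.

Conversely, let $X\in\Xi(\mathcal Z)$. Then $X^TX=S$ and $KX_1=X_1S^{-1}$, so

$$\theta\|LX\|_F^2=\|KX_1\|_F^2+c\|X\|_F^2=\operatorname{tr}S^{-1}+c\operatorname{tr}S=\theta\delta^2 .$$

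The normalized columns of $X$ are left singular vectors with $\sigma_j^2=t_j$, and (3.9) vanishes for each of them. The other two terms on the right of (3.6) vanish as well. Thus $\psi(X)=\psi_0$. ☐

**REMARK 3.5.** Any nonempty compact real algebraic set is homeomorphic to one defined by quadratic equations: introduce variables for the monomials. Scale this set into the open unit ball and add a slack variable to reach the sphere. Theorem 3.1 then gives an RTLS problem whose solution set is homeomorphic to two disjoint copies of the original set. This works for all sufficiently large $d$ and, given $d$, for every $L$ with sufficiently large $r(L)$.

## 4. Number of solutions and complexity.

We begin with the upper bounds, which rest on the following result [6, Theorem 1.2 and Corollaries 1.4 and 1.6]. Let $Q:\mathbb R^a\to\mathbb R^k$ have components of degree at most two, and let $\pi$ be a polynomial of degree at most $b$ in $k$ variables. Then the zero set of $\pi\circ Q$ has at most $(ab)^{O(k)}$ connected components. For integer coefficients, its emptiness can be decided with $(ab)^{O(k)}$ arithmetic operations on numbers whose length is at most $(ab)^{O(k)}$ times that of the input.

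**THEOREM 4.1.** *For arbitrary data, the solution set of (2.1) has at most $(n+d)^{O(d^2)}$ connected components. For rational data of length $N$, the infimum in (2.1) can be computed up to an error $\varepsilon\in(0,1)$ in time $(n+d)^{O(d^2)}(N+\log(1/\varepsilon))^{O(1)}$.*

*Proof.* Let $U=(AX-B)^T(AX-B)$. A matrix $X$ is feasible with $\phi(X)\le\lambda$ if and only if there are real $\xi_1,\xi_2$ with

$$\big(\|LX\|_F^2+\xi_1^2-\delta^2\big)^2+\big(\operatorname{tr}(U\operatorname{adj}R)-\lambda\det R+\xi_2^2\big)^2=0 .$$

The left side is a polynomial of degree at most $2d$ in $d(d+1)+2$ quadratic functions of $nd+2$ variables. For the first assertion, take the optimal value for $\lambda$ and project the zero set onto $X$. For the second, use bisection on $\lambda\in[0,\|B\|_F^2]$. ☐

For the lower bounds we encode discrete choices by the routine device of requiring a variance to vanish. Consider a graph with vertices $1,\dots,\nu$. Let $F_{vw}=0$ if $v,w$ are distinct and adjacent, and $F_{vw}=1$ otherwise. Let $V=\operatorname{diag}(1,\dots,\nu)$, and let $e$ be the vector of ones. For unknowns $w_1,\dots,w_k\in\mathbb R^\nu$ and $y_1,\dots,y_k,\zeta\in\mathbb R$ consider

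$$\begin{gathered}w_a^Tw_a=1,\quad w_a^TVw_a=y_a,\quad w_a^TV^2w_a=y_a^2,\quad e^Tw_a=1\qquad(a=1,\dots,k),\\ \sum_{a<b}w_a^TFw_b=0 .\end{gathered} \tag{4.1}$$

Put $\rho=2k\nu$, and collect all unknowns in a vector $\rho z$ with $z\in\mathbb R^\ell$, $\ell=k(\nu+1)+1$. After division by a common integer $\rho^{O(1)}$, these $4k+1$ equations have the form required in Section 3. Their number is at most $\binom{d-1}2$ exactly when $k\le d(d-3)/8$.

**LEMMA 4.2.** *(i) The first $4k$ equations of (4.1) have exactly $2\nu^k$ solutions with $\|z\|=1$.*

*(ii) If the graph has a clique of size $k$, the full system has a solution with $\|z\|=1$. Otherwise $\operatorname{res}(z)\ge\rho^{-O(1)}$ for all $z$.*

*Proof.* Suppose that $\|z\|\le2$ and that the first $4k$ equations hold up to errors of at most $\xi\le1$. Then

$$\|(V-y_aI)w_a\|^2=w_a^TV^2w_a-2y_aw_a^TVw_a+y_a^2w_a^Tw_a\le(1+|y_a|)^2\xi\le9\rho^2\xi .$$

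Let $v_a\in\{1,\dots,\nu\}$ be nearest to $y_a$. Every other index has distance at least $\frac12$ from $y_a$, so the corresponding part of $w_a$ has norm at most $6\rho\sqrt\xi$. Together with $|e^Tw_a-1|\le\xi$ this gives

$$\|w_a-e_{v_a}\|\le13\rho\sqrt{\nu\xi},$$

where $e_v$ is the $v$th coordinate vector.

(i): For $\xi=0$ we obtain $w_a=e_{v_a}$ and $y_a=v_a$, and every choice of the $v_a$ solves the equations. Since $k(1+\nu^2)<\rho^2$, the condition $\|z\|=1$ leaves exactly two values of $\zeta$.

(ii): The nonnegative integer $\sum_{a<b}F_{v_av_b}$ vanishes exactly if $v_1,\dots,v_k$ form a clique of size $k$. This proves the first claim. If the last equation also holds up to $\xi$, this integer is at most $\rho^{O(1)}\sqrt\xi$. Without a clique we therefore have $\xi\ge\rho^{-O(1)}$. The cases $\|z\|>2$ and $\xi>1$ give the asserted bound directly. ☐

**THEOREM 4.3.** *Let $d\ge5$, and let $L$ be any matrix with $r(L)\ge2d^3$. There are $A,B,\delta$ satisfying (1.2) and (1.3) for which (2.1) has exactly*

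$$2\left\lfloor\frac{r(L)}{2d^3}\right\rfloor^{\lfloor d(d-3)/8\rfloor}$$

*global solutions.*

*Proof.* Take $k=\lfloor d(d-3)/8\rfloor\geq1$ and $\nu=\lfloor r(L)/(2d^3)\rfloor\geq1$. Then $\ell+2\le5k\nu\le d^2\nu$. Hence $2s\le r(L)$, and (3.1) holds. Scale $L$, apply Theorem 3.1 to the first $4k$ equations of (4.1), and use Lemma 4.2(i). ☐

We turn to the running time. The exponential time hypothesis (ETH) states that, for some $\kappa>0$, satisfiability of 3-CNF formulas in $v$ variables cannot be decided in time $O(2^{\kappa v})$. It implies that the existence of a $k$-clique in a graph with $\nu$ vertices cannot be decided in time $f(k)\nu^{o(k)}$ for any computable $f$; see [3].

**THEOREM 4.4.** *Let $L_n$ be rational matrices with $n$ columns and $\|L_n\|\le1$, computable in time polynomial in $n$. Suppose that for some constant $a>1$ and all large $n$*

$$\lambda_{n+1-s_n}(L_n^TL_n)-\lambda_{s_n}(L_n^TL_n)\ge n^{-a},\qquad s_n=\lceil n^{1/a}\rceil . \tag{4.2}$$

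*Assume ETH, and let $f$ be computable. Then no algorithm computes the optimal value of (2.1) with $L=L_n$ up to an error $\varepsilon$ in time*

$$f(d)\,(N/\varepsilon)^{o(d^2)} .$$

*This remains true for inputs that satisfy (1.2) and (1.3) and for which $\|M\|$, $\|M^{-1}\|$, $\delta$ and $1/\gamma$ are bounded by a fixed polynomial in $n$.*

*Proof.* We may increase $a$ and assume that it is an integer. Constants in exponents may depend on the family $(L_n)$, but not on $k$ or $d$.

Let a graph with $\nu$ vertices and an integer $2\le k\le\nu$ be given. Choose the least $d$ with $d(d-3)/8\ge k$, so that $d^2=O(k)$. Let $s=d(\ell+2)$ and $n=\max\{n_0,s^a\}$, where (4.2) holds from $n_0$ on. Then $s\le s_n$, so (3.1) holds with $\omega\ge n^{-a}$. Both $n$ and $\Pi$ are $\nu^{O(1)}$.

Apply Theorem 3.1 to $L_n$ and the system (4.1). By Lemma 4.2(ii) we can fix a rational $\varepsilon=\nu^{-O(1)}$ with $\varepsilon\le1/\Pi$ and the following two properties. If there is a $k$-clique, the optimal value is $\phi_0$. If there is none, then $\phi(X)>\phi_0+\varepsilon$ whenever $\|L_nX\|_F^2\le\delta^2+\varepsilon$.

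The data of Section 3 can be computed to any number of bits in time polynomial in $\nu$ and that number. The construction uses arithmetic, square roots, and inverses and Cholesky factors of polynomially conditioned matrices. Beyond this, it needs only orthonormal eigenbases of $L_n^TL_n$ and $K^TK$. Both matrices have rational characteristic polynomials of polynomial length, since $K^TK$ is similar to $\Gamma^{-1}\Lambda\Gamma\Lambda$. Their distinct eigenvalues are thus separated by at least $2^{-\nu^{O(1)}}$. With polynomially many working digits, Lagrange interpolation yields the spectral projectors, and pivoted Gram–Schmidt yields the bases.

Round $[A,B]$ to a rational matrix whose Gram matrix $\tilde M$ satisfies $d\|\tilde M-M\|\le\varepsilon/8$. Choose a rational $\tilde\delta>0$ with $\delta^2\le\tilde\delta^2\le\delta^2+\varepsilon$. The new objective $\tilde\phi$ differs from $\phi$ by at most $\varepsilon/8$ everywhere.

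By Theorem 3.1(ii), the new gap is at least $1/(2\Pi)$. Also, every $X$ that is feasible for the new problem has $\tilde\phi(X)>\tilde\phi(X_{TLS})$, so it is not the new TLS solution. Hence the rounded data satisfy (1.2) and (1.3). They satisfy the stated polynomial bounds by Theorem 3.1(i), and their length is $N=\nu^{O(1)}$.

The new optimal value is at most $\phi_0+\varepsilon/8$ if a $k$-clique exists, and at least $\phi_0+7\varepsilon/8$ otherwise. An approximation with error $\varepsilon/4$ distinguishes the two cases. The supposed algorithm would therefore decide the clique problem in time $f(d)\nu^{o(k)}+\nu^{O(1)}$, contradicting ETH. ☐

**EXAMPLE 4.5.** Let $L_n\in\mathbb R^{(n-1)\times n}$ be the first difference matrix, scaled so that $(L_nx)_i=(x_{i+1}-x_i)/2$. The eigenvalues of $L_n^TL_n$ are $\sin^2(j\pi/(2n))$ for $j=0,\dots,n-1$. Thus $r(L_n)=n-1$, and (4.2) holds with $a=2$.

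For $d\ge5$ and $n\ge d^6$ we have $\lfloor(n-1)/(2d^3)\rfloor\ge n^{1/3}$. By Theorems 4.1 and 4.3, the largest number of isolated global solutions under (1.2) and (1.3) is then $n^{\Theta(d^2)}$. By Theorem 4.4, the exponent $O(d^2)$ in the running time of Theorem 4.1 cannot be replaced by $o(d^2)$ for these matrices unless ETH fails.

**EXAMPLE 4.6.** Let $L_n$ be diagonal, with $\lceil n/2\rceil$ entries equal to $1$ and the others equal to $1-1/n$. Then $r(L_n)=\lfloor n/2\rfloor$, and (4.2) again holds with $a=2$. So both lower bounds apply to matrices with only two distinct singular values and $\|L_n-I\|=1/n$. For $L=I$, by Theorem 2.2, there is a single solution and a polynomial time method.

## 5. Conclusions.

Under the singular value gap condition and with an active constraint, the eigenvalue characterization of Lampe and Voss extends to any number of right hand sides if $L=I$. For the first difference matrix, and for matrices arbitrarily close to $I$, the same assumptions allow $n^{\Theta(d^2)}$ isolated global solutions when $d\ge5$ and $n$ is large compared with $d$. Under ETH, the best exponent in the running time for these matrices also has order $d^2$. Since this bound applies to all deterministic algorithms, neither a better root finder nor the reuse of search spaces can remove it.

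The bounds concern worst case data and do not exclude fast convergence on typical discretized problems. We have not determined the constant in front of $d^2$, nor the complexity when $r(L)$ is positive but bounded.
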